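# Towards Reusable Tuning Benchmarks: Near-Optimal Replay of Score-Driven Tuners with I.I.D. Proposals

Claude

*Autonomous unpublished manuscript*

## Abstract

A tuner should be judged by the expected fresh-data performance of what it returns. We ask how many model calls are needed to build one benchmark that gives this quantity, to within $\varepsilon$, for every tuner with a budget of $B$ calls, including tuners designed after the benchmark is published. Suppose that candidates are proposed i.i.d. from an unknown distribution, tuners see only scores, each call uses a fresh item, and scores take a fixed number $d$ of values. For large $B$ and small $\varepsilon$, we prove that the answer is $B^{(d+1)/2}/\varepsilon^2$, and that a score table whose shape is fixed in advance needs $B$ times more, both up to logarithmic factors. For right-or-wrong scoring, order $B^{3/2}/\varepsilon^2$ calls are necessary even for a single tuner that is not known in advance. The same rate holds under arbitrary item reuse in a bounded Rasch model with independent execution noise. With unrestricted item effects, or unrestricted rewriting of candidates, the cost is superpolynomial in $B$.

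## 1 Introduction

Prompts, demonstrations and decoding settings for large language models (LLMs) are now commonly chosen by search. A tuner generates candidate configurations, called artifacts, spends a budget of model calls on scoring them, and deploys one [2]. The score that won this contest overstates how the winner will do on new items. Zhang et al. [1] therefore argue that the object to evaluate is the tuner itself, through its expected fresh-data performance at each budget.

This target is expensive to measure. The SIREN protocol of [1] avoids rerunning the tuner, but its guarantees concern a different quantity, which is conditional on one finished search. Estimating the unconditional target to within $\varepsilon$ by reruns takes order $B/\varepsilon^2$ calls, and the bill recurs for each new tuner. The usual remedy is to record a score table once and replay tuners on it [4, 5]. Tuners are then developed and selected on the same table that evaluates them, so the winner's curse returns one level up.

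A table is safe against every such use if its predictions are accurate for all tuners at once. How large must it be? For binary scores, fresh items and i.i.d. proposals, two elementary constructions give a baseline. Independent square tables of side $B+1$ serve any one tuner chosen independently of them, at cost $O(B^2/\varepsilon^2)$. A histogram of row totals serves all tuners, at cost $O(B^3/\varepsilon^2)$. We know of no sharper earlier bounds.

We show that both problems have complexity $B^{3/2}/\varepsilon^2$, up to logarithms. The upper bound comes from PURSE: **P**ooled **U**niform **R**eplay by **S**equential **E**limination. It gives a purse of calls to each accuracy level that a tuner could resolve, and keeps scoring an artifact while some level that is still plausible for it can pay. The output is a synthetic population of artifacts that no budget-$B$ tuner can tell from the real one, except with advantage $\varepsilon$. No smoothness, gap or tail condition is placed on the proposal distribution, and no stability condition on the tuner.

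**Key contributions.**

- For i.i.d. proposals, fresh items and $d$ score values, $\widetilde O(B^{(d+1)/2}/\varepsilon^2)$ calls give a finite-sample confidence band over all score-driven tuners and all budgets up to $B$ (Theorem 1).
- In that model the rate is optimal up to logarithms, and fixed designs lose a factor of order $B$. For binary scores, protection against all tuners costs only logarithmically more than serving one unannounced tuner (Theorem 2).
- The rate $B^{3/2}/\varepsilon^2$ persists under arbitrary item reuse in a bounded Rasch model with independent execution noise (Theorem 3).
- Some structure is necessary. Unrestricted item effects force $2^{\Omega(\sqrt B)}$ calls, and unrestricted rewriting forces $2^{\Omega(B)}$ (Theorem 4).

## 2 Problem formulation

Scores lie in a known set $\mathcal Z\subset[0,1]$ of size $d\ge2$ that contains $0$ and $1$. An artifact has a score law $p$ on $\mathcal Z$, with mean $\mu(p)$. This law averages over a random item and over execution randomness. Proposed artifacts have i.i.d. score laws drawn from an unknown distribution $\pi$.

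In the *fresh-item model*, each call to an artifact returns an independent draw from its score law. This is what happens when every call samples its own item. Algorithms may request new artifacts and return to old ones freely. They are *score-driven*: they learn about artifacts only through calls.

A *budget-$B$ tuner* $A$ is any randomized algorithm that makes at most $B$ calls and returns an artifact $\widehat a$. Examples are random search with hard or soft selection, successive halving and Thompson sampling. As in [1], the target is

$$\theta_\pi(A)=\mathbb E\,\mu(p_{\widehat a}),$$

where the expectation covers the proposals, the scores and the tuner's randomness.

A *collector* makes at most $T$ calls and then publishes a prediction $\widehat\theta(A)$ for every budget-$B$ tuner.

- It is *uniformly $\varepsilon$-accurate* if, for every $\pi$, the bound $\sup_A|\widehat\theta(A)-\theta_\pi(A)|\le\varepsilon$ holds with probability at least $2/3$.
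- It is *pointwise $\varepsilon$-accurate* if this holds for each fixed $A$ separately.
- It has a *fixed design* if it chooses the number of calls to each artifact before seeing any score. Rectangular tables are of this kind.

Let $D_b(\pi,\nu)$ be the largest total variation distance between the transcripts under $\pi$ and $\nu$, over all algorithms with at most $b$ calls. Put $b=B+1$ throughout. One extra call to the returned artifact has mean $\theta_\pi(A)$, so

$$\sup_A|\theta_\pi(A)-\theta_\nu(A)|\le D_b(\pi,\nu).\tag{1}$$

We write $h^2(p,x)=\sum_z(\sqrt{p_z}-\sqrt{x_z})^2$ for squared Hellinger distance. Positive constants $c,C$ depend only on $d$ unless indicated.

## 3 PURSE

PURSE runs a separate phase at each depth $t\in\mathcal T$, where $\mathcal T$ is the set of powers of two in $[1,2b]$. Phase $t$ learns the law of an artifact's first $t$ scores. One distribution is then fitted to all phases.

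### 3.1 Protocol

Fix $\varepsilon,\delta\in(0,1/2)$ and set

$$L=\log\frac{2B}{\varepsilon\delta},\qquad \Lambda=C_0L,\qquad S=\frac{C_2\,b\,\Lambda^4}{\varepsilon^2},$$

with large constants $C_0,C_2$. A row of $2t$ scores has a count vector $r=(r_z)_{z\in\mathcal Z}$. Its *cell* is the probability vector

$$x(r)=\big(k_z^2/\|k\|^2\big)_{z\in\mathcal Z},\qquad k_z=\lfloor\sqrt{r_z}\rfloor+1 .$$

Let $\mathcal X_t$ be the set of cells. Each cell starts with a purse of $S_t=\lceil S(2b/t)^{1/4}\rceil$ calls. Phase $t$ repeats three steps.

1. Declare a cell *active* for the next artifact if its purse holds at least $2t$ calls. If none is active, end the phase.
2. Draw a new artifact.
3. Suppose the artifact has $u<2t$ scores, with empirical law $\widehat p_u$. Call a cell $x$ *interested* if $u=0$ or $u\,h^2(\widehat p_u,x)\le9\Lambda$. If some active cell is interested, make one more call, charge it to any one such cell, and repeat this step. Otherwise abandon the artifact.

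An artifact that reaches $2t$ scores is *completed*. Cell $x$ is active for an initial segment of the artifacts, whose length we call $N_x$. It uses the data from all of them, whichever cell paid.

### 3.2 Fitting the simulator

For $y\in\mathcal Z^t$, let $\kappa(y\mid r)$ be the probability that a random ordering of a row with counts $r$ begins with $y$. Lemma 2 shows that $\kappa(y\mid r)\le C_1\,x(r)^{\otimes t}(y)$ for a constant $C_1$. Define

$$\widehat F_{t,x}(y)=\frac1{N_x}\sum_{i\le N_x}\mathbf 1\{i\text{ is completed},\ x(r_i)=x\}\,\kappa(y\mid r_i).$$

Its population counterpart under a proposal distribution $\nu$ is

$$F^\nu_{t,x}(y)=\mathbb E_\nu\big[\mathbf 1\{x(r)=x\}\,\kappa(y\mid r)\big].$$

PURSE returns any distribution $\widehat\pi$ satisfying

$$\Big(\sqrt{F^{\widehat\pi}_{t,x}(y)}-\sqrt{\widehat F_{t,x}(y)}\Big)^2\le\frac{C_1\Lambda\,x^{\otimes t}(y)}{N_x}\qquad\text{for all }t,x,y,\tag{2}$$

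or an arbitrary one if none exists. These constraints depend on $y$ only through its counts, so they amount to polynomially many linear inequalities in $\widehat\pi$. The prediction $\theta_{\widehat\pi}(A)$ is obtained by simulation and uses no further model calls.

### 3.3 Theoretical guarantees

**Theorem 1 (Uniform replay).** *In the fresh-item model, let $B\ge1$ and $\varepsilon,\delta\in(0,1/2)$. PURSE makes at most*

$$C\,B^{(d+1)/2}\,\varepsilon^{-2}L^4$$

*calls. For every $\pi$, it satisfies $D_{B+1}(\pi,\widehat\pi)\le\varepsilon$ with probability at least $1-\delta$. A fixed design attains the same guarantee with $C\,B^{(d+3)/2}\varepsilon^{-2}L$ calls.*

By (1), the intervals $\theta_{\widehat\pi}(A)\pm\varepsilon$ cover simultaneously for all tuners and all budgets up to $B$. A tuner optimized directly against $\widehat\pi$ therefore has an honest report, and is within $2\varepsilon$ of the best possible tuner. Whole transcripts are matched, so the simulator also predicts the expected winner's curse of each tuner to within $2\varepsilon$.

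The exponent has a simple reading. A tuner can resolve about $B^{(d-1)/2}$ score laws, and each needs a purse of about $B/\varepsilon^2$ calls. The difficulty is that a tuner may screen many artifacts cheaply and then study very rare ones, whose location the collector does not know. The proof expresses what a tuner can reach and what the purses can reach through the same cost function. The unknown $\pi$ then cancels.

**Theorem 2 (Lower bounds).** *There are $B_0$ and $\varepsilon_0>0$, depending only on $d$, such that the following hold in the fresh-item model for $B\ge B_0$ and $\varepsilon\le\varepsilon_0$.*

*(a) A uniformly $\varepsilon$-accurate collector needs $T\ge c\,B^{(d+1)/2}/\varepsilon^2$.*

*(b) If it also has a fixed design, it needs $T\ge c\,B^{(d+3)/2}/\varepsilon^2$.*

*(c) For binary scores, even a pointwise $\varepsilon$-accurate collector needs $T\ge c\,B^{3/2}/\varepsilon^2$. This remains true when all accuracies are known to lie in $[1/3,2/3]$.*

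For binary scores, take the cost $B/\varepsilon^2$ of rerunning one known tuner as the unit. Up to logarithms, a benchmark for all tuners costs $\sqrt B$ units, and the best rectangular table with that guarantee costs $B^{3/2}$ units.

## 4 Item reuse and open-ended search

Many tuners score several artifacts on the same items, and some generate new artifacts from earlier ones. This raises two questions.

**(RQ1)** Can tuners that reuse items be replayed at the same cost?

**(RQ2)** Is replay possible with no structure on items or proposals?

### 4.1 RQ1: Item reuse

Tuners and collectors may now draw i.i.d. items and call any artifact–item pair, repeatedly if they wish. They still see only scores. The target is the mean score of the returned artifact on a new item.

In the *bounded Rasch model*, artifacts have abilities $\alpha$ and items have difficulties $\zeta$. These are drawn from two arbitrary unknown distributions on a known interval $[-R,R]$. Given these values, calls are independent and succeed with log-odds $\alpha-\zeta$. This response curve is used by PromptEval [3] and in the simulations of [1]. We additionally require repeated calls to one pair to be independent.

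**Theorem 3 (Replay under item reuse).** *In the bounded Rasch model, let $\varepsilon,\delta\in(0,1/2)$ with $\varepsilon\ge e^{-B}$. There is a collector with at most $C_R\,B^{3/2}\varepsilon^{-2}L^4$ calls that, with probability at least $1-\delta$, predicts the performance of every budget-$B$ tuner to within $\varepsilon$. If $R\ge1$, $B\ge B_0$ and $\varepsilon\le\varepsilon_0$, then $c\,B^{3/2}/\varepsilon^2$ calls are necessary even for pointwise accuracy.*

This covers fixed development sets, repeated splits and adaptive choice of items.

### 4.2 RQ2: Unstructured items and proposals

**Theorem 4 (Limits of replay).** *Let scores be binary and $B$ be sufficiently large.*

*(a) Suppose items can be reused and the score may be any deterministic function of the artifact and the item. A uniformly $1/20$-accurate collector needs at least $2^{c\sqrt B}$ calls.*

*(b) Suppose tuners and collectors may request a rewrite of any artifact, drawn from an arbitrary unknown kernel. A pointwise $1/5$-accurate collector needs at least $2^{\lfloor B/8\rfloor}/3$ calls, even if scores do not depend on items.*

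In these regimes no benchmark of polynomial size has the stated guarantee. One can still rerun a given tuner, or report a conditional target as SIREN does.

## 5 Conclusion

For score-driven tuners with i.i.d. proposals and binary scores, about $B^{3/2}/\varepsilon^2$ calls are necessary and sufficient to estimate every procedure-performance curve up to budget $B$. This holds with fresh items, and with reused items in the bounded Rasch model.

The results are theoretical. They count model calls rather than running time, and the constants and logarithms are not optimized. The lower bounds use tuners built to probe the benchmark, so narrower classes of tuners may be cheaper to serve. Structured rewriting kernels, and tuners that read the text of artifacts, remain open.

## Appendix A. Related works

**Evaluating a given procedure.** The target and the motivation come from Zhang et al. [1]. Tuning curves for random search are estimated in [6, 7], and Shah and Li [8] study the cost of unbiased evaluation for best-of-$N$ selection. Each of these fixes the procedure in advance. Reusable holdouts [9, 10] allow adaptive use of a benchmark by restricting its feedback. In our setting the entire table may be published.

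**Learning a population of coins.** This is the closest technical literature. The distribution of coin biases is recovered in Wasserstein distance from rectangular designs in [11, 12]. Wang et al. [13] and Lee and Valiant [14] show that adaptive sampling helps for individual functionals, such as a quantile or the fraction of biased coins. Our loss $D_b$ covers every functional that a $b$-call algorithm can measure. Simchowitz et al. [15] bound the effect of a prior that is misspecified in total variation. An arbitrary $\pi$ cannot be learned in that distance, and we do not need it to be.

**Replay and exploration.** Replay of learning algorithms on logged data is studied in [16]. Collecting data for all future policies is the idea behind reward-free exploration [17]. Simulating an adaptive algorithm on a random square submatrix is the canonical-tester argument of [18].

**Borrowed tools.** PURSE uses successive elimination [19]. The harmonic sum in Lemma 5 follows the charging argument for greedy set cover [20]. Lemma 1 is known [21, 22], and we include a short proof. The lower bounds use the methods of Le Cam and Assouad [23]. The construction for Theorem 4(b) is a version of the combination lock from reinforcement learning.

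## Appendix B. Proofs for Section 3

Lemmas 1–3 reduce the replay error to a weighted sum over cells. Lemma 4 bounds the weights that a tuner can produce, and Lemma 5 bounds the sample sizes that the purses provide. Theorem 1 combines them. Lemmas 6 and 7 then lead to Theorem 2.

### B.1 Formal setup

We use $\mathrm{TV}\le h$, $h^2\le\min(2,\mathrm{KL})$, and the following inequality for nonzero vectors:

$$\Big\|\frac{u}{\|u\|}-\frac{v}{\|v\|}\Big\|\le\frac{2\|u-v\|}{\|u\|}.\tag{3}$$

The method of types gives

$$\mathbb P\big(u\,h^2(\widehat p_u,p)>z\big)\le(u+1)^de^{-z}.\tag{4}$$

If $\bar X$ averages $N$ i.i.d. variables in $[0,M]$ with mean $m$, then

$$\mathbb P\big(N(\sqrt{\bar X}-\sqrt m)^2>Mz\big)\le2e^{-z},\qquad \mathbb P\big(N\bar X>2Nm+Mz\big)\le e^{-z}.\tag{5}$$

The first bound follows from the relative-entropy form of Hoeffding's inequality and $h^2\le\mathrm{KL}$. The second follows from Markov's inequality and $e^s\le1+2s$ on $[0,1]$.

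**Lemma 1 (Hellinger chain inequality).** *Let $P,Q$ be laws of a sequential experiment of bounded length with finitely many outcomes. Let $e_k$ be the squared Hellinger distance between their conditional laws at step $k$, with $e_k=0$ after the experiment ends. Then $h^2(P,Q)\le10\,\mathbb E_P\sum_ke_k$.*

*Proof.* Put $\Sigma=\mathbb E_P\sum_ke_k$. Let $Y_k$ be the square root of the likelihood ratio of $Q$ to $P$ after $k$ steps. Under $P$, the conditional mean of $Y_{k-1}-Y_k$ is $Y_{k-1}e_k/2$.

Let $Y^*$ be the first value that is at least $2$, or the final value if there is none. Then $1-\mathbb EY^*\le\Sigma$ and $\mathbb E(Y^*)^2\le1$. Hence $\mathbb E(Y^*-1)^2\le2\Sigma$. Since $y\le2(y-1)^2$ for $y\ge2$,

$$\mathbb EY_{\rm final}\ge\mathbb EY^*-\mathbb E\big[Y^*\mathbf 1\{Y^*\ge2\}\big]\ge1-5\Sigma .$$

Finally, $h^2(P,Q)=2(1-\mathbb EY_{\rm final})$. ∎

**Lemma 2 (Cells).** *We have $|\mathcal X_t|\le Ct^{(d-1)/2}$. If $r$ is a count vector with total $2t$ and $x=x(r)$, then*

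$$2t\,h^2\big(r/(2t),x\big)\le4d,\qquad \kappa(y\mid r)\le C_1x^{\otimes t}(y)\quad\text{for all }y\in\mathcal Z^t.$$

*Proof.* Put $n=2t$. We have $\|k-\sqrt r\|\le\sqrt d$ and $\sqrt n\le\|k\|\le\sqrt n+\sqrt d$. Counting lattice points in this shell by volume bounds $|\mathcal X_t|$. Inequality (3) gives the Hellinger bound.

Let $\lambda_z=nx_z$. Since $r_z+1\le k_z^2\le2(r_z+1)$, we have $\lambda_z\asymp r_z+1$. The Hellinger bound gives $|\sqrt{\lambda_z}-\sqrt{r_z}|\le2\sqrt d$, so $(r_z-\lambda_z)^2/\lambda_z\le C$. Stirling's formula now yields the Poisson bounds

$$\mathrm{Poi}_{\lambda_z}(r_z)\ge\frac{c\,e^{-(r_z-\lambda_z)^2/\lambda_z}}{\sqrt{r_z+1}}\ge\frac{c'}{\sqrt{r_z+1}},\qquad \max_s\mathrm{Poi}_{\lambda_z/2}(s)\le\frac{C}{\sqrt{r_z+1}}.$$

The multinomial mass function is $m_{n,x}(r)=\prod_z\mathrm{Poi}_{nx_z}(r_z)/\mathrm{Poi}_n(n)$, and $\mathrm{Poi}_n(n)\asymp n^{-1/2}$. Therefore $\max_sm_{t,x}(s)\le C_1m_{2t,x}(r)$. By Bayes' rule,

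$$\kappa(y\mid r)=x^{\otimes t}(y)\,\frac{m_{t,x}(r-\mathrm{counts}(y))}{m_{2t,x}(r)}\le C_1x^{\otimes t}(y).\qquad∎$$

### B.2 What a tuner can reach

Fix an algorithm with at most $b$ calls. By conditioning on its seed, we may take it to be deterministic. Number its artifacts $a=1,\dots,b$ in order of first call, and give each an independent stream of scores.

Reveal each stream in blocks, so that the revealed length passes through $0,1,2,4,\dots$. A block is revealed when the algorithm requests its first score. The original transcript is a function of this block transcript. Let $\tau_a$ be the final revealed length of stream $a$, so that $\sum_a\tau_a\le2b$.

Given the other streams, $\tau_a$ is a stopping time. For $t\in\mathcal T$, the event $\{\tau_a\ge t\}$ depends on stream $a$ only through its first $\lfloor t/2\rfloor$ scores.

Write $\mathbb P_{a,p}$ for the law in which stream $a$ is i.i.d. from $p$ and the other artifacts follow $\pi$. Define

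$$q_t(x)=\sum_a\mathbb P_{a,x}(\tau_a\ge t),\qquad \beta(p)=\sum_a\mathbb E_{a,p}\tau_a .$$

Then $\int\beta\,d\pi\le2b$. Finally, let $F_t^\nu=\int p^{\otimes t}\,\nu(dp)$. By exchangeability, $F_t^\nu=\sum_xF^\nu_{t,x}$.

**Lemma 3 (From rows to transcripts).** *Suppose that nonnegative weights $w_{t,x}$ satisfy*

$$\Big(\sqrt{F_t^\pi(y)}-\sqrt{F_t^\nu(y)}\Big)^2\le\sum_{x\in\mathcal X_t}w_{t,x}\,x^{\otimes t}(y)\qquad\text{for all }t\in\mathcal T,\ y\in\mathcal Z^t .$$

*Then the laws of the block transcript satisfy $h^2(P_\pi,P_\nu)\le40\sum_t\sum_xw_{t,x}\,q_t(x)$.*

*Proof.* Consider a step that extends a revealed prefix $y'$ to length $t$. Its conditional laws are $F_t^\pi(\cdot\mid y')$ and $F_t^\nu(\cdot\mid y')$. By (3), their squared Hellinger distance is at most

$$\frac4{F^\pi_{\lfloor t/2\rfloor}(y')}\sum_{y\text{ extending }y'}\Big(\sqrt{F_t^\pi(y)}-\sqrt{F_t^\nu(y)}\Big)^2.$$

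If $y'$ has probability zero under $\nu$, this bound equals $4$ and holds for any choice of the conditional law.

Under $\pi$, this step occurs for artifact $a$ with probability $F^\pi_{\lfloor t/2\rfloor}(y')\rho_{a,t}(y')$. Here $\rho_{a,t}(y')$ is the probability, over the other streams, that $\tau_a\ge t$ when stream $a$ begins with $y'$. Apply Lemma 1 and the hypothesis. The claim follows from $\sum_y\rho_{a,t}(y')x^{\otimes t}(y)=\mathbb P_{a,x}(\tau_a\ge t)$. ∎

The cost function shared by the tuner and the collector is

$$g_t(p,x)=\frac1{1/t+h^2(p,x)}\in[1/3,\,t].$$

For $V\subseteq\mathcal X_t$, put $g_V(p)=\max_{x\in V}g_t(p,x)$, with $g_\emptyset=0$, and $\Gamma(V)=\int g_V\,d\pi$.

**Lemma 4 (Tuner constraint).** *Let $U_v=\{x\in\mathcal X_t:q_t(x)>v\}$. Then*

$$\int_0^\infty\Gamma(U_v)\,dv\le20\,(1+\log 3t)\int\beta\,d\pi .$$

*Proof.* Condition on the other streams, and apply Lemma 1 to stream $a$ stopped at $\tau_a$. Its laws under $p$ and $x$ have squared Hellinger distance at most $10\,h^2(p,x)\,\mathbb E_p\tau_a$. For any event $E$ we have $Q(E)\le2P(E)+2h^2(P,Q)$. Markov's inequality and averaging over the other streams therefore give

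$$\mathbb P_{a,x}(\tau_a\ge t)\le\big(2/t+20h^2(p,x)\big)\,\mathbb E_{a,p}\tau_a .$$

Summing over $a$, we obtain $q_t(x)\,g_t(p,x)\le20\beta(p)$ for all $p$ and $x$.

It follows that $g_{U_v}(p)\le\min\{t,20\beta(p)/v\}$. Since $g_t\ge1/3$, the set $U_v$ is empty for $v\ge60\beta(p)$. Integrate first over $v$ and then over $p$. ∎

### B.3 What the purses can reach

Every artifact in phase $t$ receives a call, so the phase uses at most $T_t=|\mathcal X_t|S_t$ artifacts. For the analysis, generate $T_t$ score laws $p_i$ and their full rows of $2t$ scores in advance.

Let $\mathcal E$ be the event that the following hold in every phase, for all $i,N\le T_t$.

- **(E1)** $u\,h^2(\widehat p_{i,u},p_i)\le\Lambda$ for $1\le u\le2t$.
- **(E2)** For all $x,y$, the average $\bar X$ of $\mathbf 1\{x(r_i)=x\}\kappa(y\mid r_i)$ over the first $N$ full rows satisfies $\big(\sqrt{\bar X}-\sqrt{F^\pi_{t,x}(y)}\big)^2\le C_1\Lambda x^{\otimes t}(y)/N$.
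- **(E3)** For all nonempty $V\subseteq\mathcal X_t$, $\sum_{i\le N}g_V(p_i)\le2N\Gamma(V)+t|V|\Lambda$.

Use (4) for (E1), and (5) for (E2) and (E3). In (E2), Lemma 2 bounds the summands, and only the counts of $y$ matter. In (E3), the sum of $e^{-|V|\Lambda}$ over nonempty $V$ is at most $2|\mathcal X_t|e^{-\Lambda}$ once $e^\Lambda\ge|\mathcal X_t|$.

A union bound gives $\mathbb P(\mathcal E^c)\le C(C_2b\Lambda/\varepsilon)^Ce^{-\Lambda}$. For any fixed $C_2\ge168$, we can choose $C_0$ so large that this is at most $\delta$ and $\Lambda\ge\max(4d,L)$. The constants $C$ below do not depend on $C_0$ or $C_2$.

**Lemma 5 (Purse guarantee).** *On $\mathcal E$, the true $\pi$ satisfies (2). Moreover, in every phase and for every $U\subseteq\mathcal X_t$,*

$$\sum_{x\in U}\frac1{N_x}\le\frac{168\,\Lambda\,(1+\log|\mathcal X_t|)}{S_t}\,\Gamma(U).$$

*Proof.* Suppose the full row of artifact $i$ has cell $x$. By (E1), Lemma 2 and the triangle inequality, for $1\le u\le2t$,

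$$h(\widehat p_{i,u},x)\le\sqrt{\Lambda/u}+\sqrt{\Lambda/(2t)}+\sqrt{4d/(2t)}\le3\sqrt{\Lambda/u}.$$

So $x$ stays interested, and the artifact is completed if $i\le N_x$. Hence $\widehat F_{t,x}$ equals the full-row average in (E2) with $N=N_x$. This proves the first claim.

If a cell $x$ is interested in artifact $i$ after $u$ scores, then (E1) gives $u\,h^2(p_i,x)\le16\Lambda$. Together with $u<2t$, this gives $u\le18\Lambda g_t(p_i,x)$. The cells of a nonempty set $V$ therefore pay for at most $1+18\Lambda g_V(p_i)\le21\Lambda g_V(p_i)$ calls to that artifact in total.

Let $N_V=\max_{x\in V}N_x$. After artifact $N_V$, every cell of $V$ is inactive, so each has spent more than $S_t-2t\ge S_t/2$. By (E3),

$$|V|S_t/2\le21\Lambda\big(2N_V\Gamma(V)+t|V|\Lambda\big).$$

Since $S_t\ge84t\Lambda^2$, this implies

$$|V|S_t\le168\,\Lambda N_V\Gamma(V).$$

Order the cells of $U$ by increasing $N_x$, and let $V$ be the first $k$ of them. The $k$th cell then has $1/N_x\le168\Lambda\Gamma(U)/(kS_t)$. Sum over $k$. ∎

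### B.4 Proof of Theorem 1

Work on $\mathcal E$. Both $\pi$ and $\widehat\pi$ satisfy (2). Apply the triangle inequality within each cell, and then the reverse triangle inequality in $\ell^2(\mathcal X_t)$. This gives

$$\Big(\sqrt{F_t^\pi(y)}-\sqrt{F_t^{\widehat\pi}(y)}\Big)^2\le4C_1\Lambda\sum_x\frac{x^{\otimes t}(y)}{N_x}.$$

By Lemma 3, every algorithm with at most $b$ calls satisfies

$$h^2(P_\pi,P_{\widehat\pi})\le160\,C_1\Lambda\sum_t\sum_{x\in\mathcal X_t}\frac{q_t(x)}{N_x}.\tag{6}$$

Lemma 5 followed by Lemma 4 gives

$$\sum_x\frac{q_t(x)}{N_x}=\int_0^\infty\sum_{x\in U_v}\frac1{N_x}\,dv\le\frac{C\Lambda^2}{S_t}\int_0^\infty\Gamma(U_v)\,dv\le\frac{C\Lambda^3b}{S_t}.$$

Since $\sum_t1/S_t\le C/S$, the right side of (6) is at most $C\varepsilon^2/C_2$. For large $C_2$, this is at most $\varepsilon^2$. The event $\mathcal E$ does not involve the algorithm, so $D_b(\pi,\widehat\pi)\le\varepsilon$ on $\mathcal E$.

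The number of calls never exceeds the total of the purses:

$$\sum_t|\mathcal X_t|S_t\le CS\sum_{t\in\mathcal T}t^{(d-1)/2}(b/t)^{1/4}\le CS\,b^{(d-1)/2}.$$

For the fixed design, score $N$ artifacts $4b$ times each. At depth $t$, use their first $2t$ scores and put $N_x=N$. Then (E2) alone implies (6). Since $q_t(x)\le b$, it suffices to take $N=\lceil C\Lambda b^{(d+1)/2}/\varepsilon^2\rceil$. ∎

### B.5 Proof of Theorem 2

A *test* is an algorithm that makes at most $B-1$ calls and outputs $\psi\in\{-1,1\}$. Let $\bar\mu$ and $s^2$ be the mean and variance of the true mean score of a proposed artifact.

**Lemma 6 (Tests as tuners).** *For each test there is a budget-$B$ tuner $A_\psi$ with $\theta(A_\psi)=\bar\mu+s^2\,\mathbb E\psi$.*

*Proof.* Run the test. Draw a new artifact and score it once on a new item, obtaining $Z$. Keep it with probability $Z$ if $\psi=1$, and with probability $1-Z$ if $\psi=-1$. If it is not kept, return another new artifact. In the first case the expected performance is $\mathbb E\mu^2+(1-\bar\mu)\bar\mu=\bar\mu+s^2$. In the second it is $\bar\mu-s^2$. ∎

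**Lemma 7 (Information in a pair).** *Let $x^+,x^-$ be score laws with all coordinates at least $1/(2d)$. Suppose $\pi$ and $\pi'$ differ only in how they divide the mass of this pair. Suppose each gives $x^+$ a share in $[(1-\gamma)/2,(1+\gamma)/2]$, where $\gamma\le1/2$. If a collector makes $T_*$ calls to artifacts in the pair, then*

$$\mathrm{KL}(P_\pi\|P_{\pi'})\le8d\,\gamma^2\|x^+-x^-\|^2\,\mathbb E_\pi T_* .$$

*Proof.* Add to the transcript whether each artifact is in the pair, and its score law if it is not. This information has the same law under $\pi$ and $\pi'$.

For an artifact in the pair, the two posterior log-odds of $x^+$ differ by at most $2\log\frac{1+\gamma}{1-\gamma}\le5\gamma$ after any history. The posterior probabilities thus differ by at most $2\gamma$. The two laws of the next score differ by at most $2\gamma\|x^+-x^-\|$ in Euclidean norm, and their coordinates are at least $1/(2d)$. Apply $\mathrm{KL}\le\chi^2$ to each such call and use the chain rule. ∎

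**Parts (a) and (b).** For large $B$, a cubic grid in the simplex provides $G\ge cB^{(d-1)/2}$ disjoint pairs $x_j^\pm$ with all coordinates at least $1/(2d)$. Any two of these points are at least $9/\sqrt B$ apart, with equality within a pair.

For $\omega\in\{-1,1\}^G$, let $\pi_\omega$ give mass $(1\pm\gamma\omega_j)/(2GB)$ to $x_j^\pm$. Divide the remaining mass $1-1/B$ equally between artifacts that always score $0$ and artifacts that always score $1$. Then $s^2\ge1/8$.

Let $m=\lfloor B/4\rfloor$. The test $\psi_\omega$ scores $m$ artifacts twice each. If exactly one shows two different scores, the test scores it $m$ more times. It finds the point $x_j^\sigma$ nearest to the empirical law of these new scores and outputs $\sigma\omega_j$. In all other cases it outputs a fair sign.

The empirical law has mean squared error at most $1/m\le5/B$. By Markov's inequality, the nearest point is the true one with probability at least $3/4$. So if $e_j^\sigma$ is the mean output when the examined artifact has law $x_j^\sigma$, then $\sigma\omega_je_j^\sigma\ge1/2$.

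Two scores from $x$ differ with probability $f(x)=1-\|x\|^2$, and $f(x_j^\sigma)\ge1/(2d)$. Put $f_\eta=\int f\,d\pi_\eta\le1/B$. For every $\eta\in\{-1,1\}^G$,

$$\mathbb E_{\pi_\eta}\psi_\omega=m(1-f_\eta)^{m-1}\sum_{j,\sigma}\frac{1+\sigma\gamma\eta_j}{2GB}\,f(x_j^\sigma)\,e_j^\sigma .\tag{7}$$

Suppose $\eta$ and $\omega$ differ in a fraction $\rho$ of their coordinates, and replace $\eta$ by $\omega$ in (7).

- The sum increases by at least $\gamma\rho/(2dB)$, and its prefactor is at least $cB$.
- Each of $f_\eta$, $\bar\mu$ and $s^2$ changes by at most $C\gamma\rho B^{-3/2}$.
- The sum has absolute value at most $1/B$, so the change in the prefactor affects (7) by at most $C\gamma\rho B^{-1/2}$.

For large $B$, Lemma 6 therefore gives a constant $c_1>0$ with

$$\theta_{\pi_\omega}(A_{\psi_\omega})-\theta_{\pi_\eta}(A_{\psi_\omega})\ge c_1\gamma\rho .\tag{8}$$

Take $\gamma=40\varepsilon/c_1$, which is at most $1/2$ for small $\varepsilon_0$. Given a uniformly accurate collector, choose $\widehat\omega$ whose performance values agree with all the predictions to within $\varepsilon$, if one exists. By (8), $\widehat\omega$ errs on at most a fraction $1/20$ of the coordinates whenever the collector succeeds. Its expected error fraction is thus at most $1/3+1/20<0.39$.

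Let $\overline K$ be the divergence between the collector's transcripts when coordinate $j$ of $\omega$ is flipped, averaged over $\omega$ and $j$. Assouad's argument with Pinsker's inequality bounds the average error fraction below by $\frac12\big(1-\sqrt{\overline K/2}\big)$. Hence $\overline K\ge c$.

Lemma 7 gives $\overline K\le C\gamma^2\overline T/(BG)$, where $\overline T$ is the average expected number of calls to nonconstant artifacts. Therefore $\overline T\ge cBG/\varepsilon^2$. In general $\overline T\le T$, which proves (a). For a fixed design $\overline T\le T/B$, which proves (b).

**Part (c).** Identify a binary score law with its accuracy. Let $n$ be the largest power of two not exceeding $B/4$. Put $\Delta=8/\sqrt n$ and $G=\lfloor1/(6\Delta)\rfloor$. Let $\pi_0$ be uniform on the points $1/3+k\Delta$ for $1\le k\le2G$, grouped into $G$ consecutive pairs.

Under $\pi_0$, some pair $x^\pm$ receives at most $T/G$ calls in expectation. Let $\pi_\gamma$ change its masses to $(1\pm\gamma)/(2G)$, for $0\le\gamma\le1/2$. By Lemma 7,

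$$\mathrm{KL}(P_{\pi_0}\|P_{\pi_\gamma})\le C\gamma^2T/B^{3/2}.\tag{9}$$

We build a tuner that is sensitive to this pair. To *screen* an artifact, score it up to $n$ times. At each $u=1,2,4,\dots,n$, discard it if its mean score is further than $4u^{-2/3}n^{1/6}$ from $x^+$. It *passes* if it is never discarded. Chebyshev's inequality gives two facts.

- An artifact of accuracy $x^+$ is discarded with probability at most $\sum_u(u/n)^{1/3}/64<0.08$.
- An artifact at distance $k\Delta$ from $x^+$, with $k\ge1$, survives a check at $u\ge nk^{-3/2}$ with probability at most $n/(64uk^2)$.

In the second case, the artifact passes with probability at most $1/(64k^2)$. Its expected number of calls is at most

$$1+2nk^{-3/2}+\frac{n(1+\frac32\log_2k)}{64k^2}\le Cnk^{-3/2}.$$

Summing over $k$, an artifact drawn from $\pi_\gamma$ passes with probability at most $C/G$ and uses at most $Cn/G$ calls in expectation.

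The test screens $m=\lfloor c_2G\rfloor$ artifacts, aborting if this would take more than $2n$ calls. It outputs $1$ exactly when it finishes and some artifact passes. Choose $c_2$ so small that, with probability at least $0.9$, a given $m-1$ of the artifacts use at most $n$ calls and none of them passes.

Given that the remaining artifact is $x^+$, the output is $1$ with probability at least $0.8$. Given that it is $x^-$, this probability is at most $0.2$. Differentiating the product measure gives

$$\frac{d}{d\gamma}\,\mathbb E_{\pi_\gamma}\psi\ge\frac{1.2\,m}{2G}\ge c .$$

Here $s^2\ge c$, while $\bar\mu$ and $s^2$ move by $O(\gamma/B)$. For large $B$, Lemma 6 gives $\theta_{\pi_\gamma}(A_\psi)-\theta_{\pi_0}(A_\psi)\ge c_3\gamma$.

Take $\gamma=3\varepsilon/c_3$. A pointwise accurate collector then distinguishes $\pi_0$ from $\pi_\gamma$ with probability at least $2/3$. By Pinsker's inequality, the left side of (9) is at least $2/9$. This proves (c). ∎

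## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 3

Draw an anchor artifact of ability $\alpha_0$ and an anchor item of difficulty $\zeta_0$, and condition on both. Let $\ell$ be the log-odds function. Define three success probabilities by

$$\ell(p)=\alpha-\zeta_0,\qquad \ell(p')=\alpha_0-\zeta,\qquad \ell(p_0)=\alpha_0-\zeta_0 .$$

All lie in $I=\ell^{-1}([-2R,2R])$. A general pair succeeds with log-odds $\ell(p)+\ell(p')-\ell(p_0)$. The environment is therefore determined by $p_0$, the law $\pi_1$ of $p$, and the law $\pi_2$ of $p'$.

Scoring new artifacts repeatedly on the anchor item is an instance of the fresh-item model for $\pi_1$. Scoring the anchor artifact repeatedly on each new item is an instance for $\pi_2$.

Put $\varepsilon'=\varepsilon/7$. Run PURSE on each instance with accuracy $\varepsilon'$, failure probability $\delta/3$ and budget $B'=\lceil C_RB\rceil$. Restrict the fits to distributions on $I$. The proof of Theorem 1 is unaffected, because the truth remains feasible.

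Estimate $p_0$ from $C_RB\varepsilon^{-2}\log(6/\delta)$ calls to the anchor pair, and clip the estimate to $I$. By Hoeffding's inequality, $|\ell(\widehat p_0)-\ell(p_0)|\le\varepsilon'/\sqrt b$ with probability at least $1-\delta/3$. The total number of calls is as claimed.

Condition on the collected data, and suppose all three estimates succeed. Fix any algorithm with $b$ calls. We replace the three components in turn and bound the change in its transcript law.

*Replacing $p_0$.* Each call contributes divergence at most $(\ell(\widehat p_0)-\ell(p_0))^2/8$. The total variation distance is therefore at most $\varepsilon'$.

*Replacing $\pi_1$.* We emulate the algorithm in the fresh-item model, generating the item values $p'$ internally. A call requires a bit with odds $zp/(1-p)$, where $z=e^{\ell(p')-\ell(\widehat p_0)}\in[e^{-4R},e^{4R}]$ is known to the emulator.

Flip the artifact's $p$-coin. Accept a $1$ with probability $z/(1+z)$ and a $0$ with probability $1/(1+z)$, and otherwise flip again. The accepted bit has the required odds.

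Each flip is accepted with probability at least $1/(1+e^{4R})$. For large $C_R$, a Chernoff bound shows that $B'$ flips suffice except with probability $e^{-B}/7\le\varepsilon'$, under either $\pi_1$ or $\widehat\pi_1$. The guarantee of Theorem 1 holds for all algorithms, so it applies to this truncated, data-dependent emulator. The replacement costs at most $3\varepsilon'$.

*Replacing $\pi_2$.* Exchange the roles of artifacts and items, generating the artifact values internally from $\widehat\pi_1$. This costs at most $3\varepsilon'$.

The total is at most $\varepsilon$, and the argument for (1) gives the upper bound.

For the lower bound, give every item difficulty $0$, so that item identity is irrelevant. Accuracies in $[1/3,2/3]$ correspond to abilities in $[-\log2,\log2]\subset[-R,R]$. Theorem 2(c) now applies. ∎

### C.2 Proof of Theorem 4

**Part (a).** Let $k=\lfloor\sqrt{B-1}/2\rfloor$ and $N=2^{\lfloor k/2\rfloor-1}$. Let $\Phi$ be a uniformly random $N\times N$ binary matrix. Items carry uniform hidden labels in $\{1,\dots,N\}$. An artifact always scores $0$ with probability $1/4$, and always scores $1$ with probability $1/4$. Otherwise it carries a uniform hidden label and is scored by $\Phi$. Thus $s^2\ge1/8$. The proof of Lemma 6 applies unchanged in this model.

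The test $\psi_\Phi$ scores $4k$ artifacts on $k$ shared items. It outputs $1$ exactly when some assignment of labels makes every nonconstant row agree with $\Phi$. By Lemma 6, the contrast $\theta(A_{\psi_\Phi})-\theta(A_{-\psi_\Phi})$ equals $2s^2\,\mathbb E\psi_\Phi$. Under $\Phi$ it is at least $1/4$.

Suppose a uniformly $1/20$-accurate collector makes $T\le N$ calls. Form $\Phi'$ by keeping the entries that it read and resampling all others. The collector's transcript has the same joint law with $\Phi'$ as with $\Phi$. With probability at least $1/3$, its predictions are therefore accurate for both.

Now run $\psi_\Phi$ in the environment $\Phi'$, and consider three exceptional events.

- Two artifact labels or two item labels coincide. This has probability at most $9k^2/N$.
- The test reads a kept entry. This has probability at most $4k^2/N$.
- Fewer than $k$ artifacts carry labels. This has probability at most $e^{-k/2}$.

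Outside these events, the first $k$ labelled rows are uniform and independent of $\Phi$. Each assignment of item labels allows at most $N+2$ row patterns. The test then outputs $1$ with probability at most

$$N^k\big((N+2)2^{-k}\big)^k\le2^{-k}.$$

All four bounds tend to zero as $B$ grows. By Markov's inequality, the contrast under $\Phi'$ is at most $0$ with probability tending to one. Predictions that are accurate for both environments force the two contrasts to differ by at most $4/20<1/4$, a contradiction. Hence $T>N$.

**Part (b).** Let $k=\lfloor B/8\rfloor$, and let $\phi:\{0,1\}^k\to\{0,1\}$ be uniformly random. New artifacts belong to generation $1$, and each rewrite advances one generation. Every artifact has a constant score. In generations $1,\dots,k$ this score is an independent fair bit. In generation $k+1$ it is $\phi$ applied to the scores of the artifact's $k$ ancestors. Later generations score $0$.

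For $z\in\{0,1\}^k$, the tuner $A_z$ builds a lineage with scores $z$, redrawing in each generation until the score matches. It then returns one further rewrite. This takes $2k\le B/4$ calls in expectation, so it finishes within budget with probability at least $3/4$. If the budget runs out, it returns any artifact. Thus $\theta(A_z)\ge3/4$ when $\phi(z)=1$, and $\theta(A_z)\le1/4$ when $\phi(z)=0$.

Each call of the collector reads at most one value of $\phi$. For uniform $z$, the value $\phi(z)$ is unread with probability at least $1-T2^{-k}$. It is then a fair bit given the collector's data, so the prediction for $A_z$ errs by more than $1/5$ with conditional probability at least $1/2$. Pointwise accuracy requires $(1-T2^{-k})/2\le1/3$, that is, $T\ge2^k/3$. ∎
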